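# The Tukey–Kramer method for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** All-pairs comparisons of mean functions are often based on integrals of point-wise standardized squared differences. Their joint limit distribution depends on all covariance functions and is usually approximated by resampling. We ask whether Tukey's table of the studentized range already gives valid critical values. For proportional covariance functions the answer is yes, for all numbers of groups, all sample size ratios and all levels $\alpha\le0.215$. For heteroscedastic groups with arbitrary correlation functions, whose point-wise standard errors differ by at most a factor $\kappa$, the answer is yes whenever $\alpha\le1/2$ and the critical value exceeds $\max(q_0,\kappa^3)$. Here $q_0$ is an absolute constant that we do not compute. For fixed $\kappa$, this covers every such level once the number of groups is large, and every number of groups once the level is small. In both settings the worst-case family-wise error rate of the Gaussian limit is exactly $\alpha$. For large critical values, the threshold of each pair may also be multiplied by almost the leading eigenvalue of its correlation operator. The results give asymptotically valid multiple tests that need no resampling.

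## 1. Introduction

When a functional analysis of variance (FANOVA) finds a significant effect, the next question is which groups differ. Munko, Ditzhaus, Pauly, Smaga and Zhang [8] gave a general answer. They integrate a point-wise Hotelling statistic for each contrast, extending the globalized $F$-statistic of Zhang and Liang [16] to heteroscedastic groups, and calibrate all contrasts jointly by a parametric bootstrap. Decker, Kong and Volgushev [3] use a multiplier bootstrap for many $L^2$-statistics. Both papers resample because the limit distribution involves unknown covariance functions.

For scalar data the situation is much simpler. Tukey [14] and Kramer [7] proposed to use the critical value of the balanced design in every one-way layout, and Hayter [5] proved that this is conservative. Correlated scalar means are studied, for example, in [6]. For mean vectors and Hotelling's distance, the analogous statement was conjectured by Seo, Mano and Fujikoshi [11] and treated for three and four groups in [11, 12]; see [9] for a review. For a single comparison of curves, a theorem of Székely and Bakirov [13] implies that the scalar $\chi^2_1$ critical value is valid at levels up to $0.215$, whatever the covariance.

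To our knowledge, no such result is available for several groups of curves. Hayter's theorem applies at each time point, but it does not control the tail of an integral over time. Under heteroscedasticity there is a second obstacle. The ratios of the group variances change with time, and each pair of groups has its own principal components. Thus there is no common basis in which the problem splits into scalar ones.

We show that the balanced scalar design is nevertheless least favourable in two settings.

1. For proportional covariance functions, which include the homoscedastic FANOVA model, this holds for every number of groups and every level $\alpha\le0.215$ (Theorem 1).
2. For arbitrary correlation functions and time-varying variances with bounded ratios, it holds at all levels $\alpha\le1/2$ whose critical value exceeds a bound that does not depend on the number of groups (Theorem 2). This bound is not numerically explicit.

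Section 2 introduces the testing problem and the assumptions. The two theorems are stated in Sections 3 and 4, and Section 5 turns them into multiple tests. Section 6 discusses what remains open. Cited results and all proofs are collected in the supplement.

## 2. All-Pairs Testing Problem

### 2.1. Model and Hypotheses

Consider $k\ge2$ independent samples of curves on $[0,1]$. The $i$th sample consists of $n_i$ i.i.d. curves with mean function $\eta_i$ and covariance function $\gamma_i$. Put $n=\sum_i n_i$. We test
$$\mathcal H_{0,ij}:\ \eta_i=\eta_j,\qquad 1\le i<j\le k.$$
With the sample mean and covariance functions $\widehat\eta_i$ and $\widehat\gamma_i$, the statistics of [8] for these Tukey contrasts are
$$T_{n,ij}=\int_0^1\frac{\{\widehat\eta_i(t)-\widehat\eta_j(t)\}^2}{\widehat\gamma_i(t,t)/n_i+\widehat\gamma_j(t,t)/n_j}\,dt .$$

Let $n_i/n\to\tau_i>0$. Let $z_1,\dots,z_k$ be independent centered Gaussian processes with covariance functions $\gamma_i/\tau_i$, and put $\sigma_i^2(t)=\operatorname{Var}z_i(t)$. The null limits of the statistics are
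$$T_{ij}=\int_0^1u_{ij}(t)^2\,dt,\qquad u_{ij}(t)=\frac{z_i(t)-z_j(t)}{\sqrt{\sigma_i^2(t)+\sigma_j^2(t)}} .$$
The covariance operator of $u_{ij}$ has trace one. Its largest eigenvalue is denoted by $\lambda_{ij}\in(0,1]$.

For independent standard normal variables $Z_1,\dots,Z_k$, let
$$R_k=\max_{i<j}|Z_i-Z_j|/\sqrt2,$$
and define $q_{k,\alpha}$ by $\mathrm P(R_k>q_{k,\alpha})=\alpha$. Then $\sqrt2\,q_{k,\alpha}$ is the tabulated critical value of the studentized range with infinitely many degrees of freedom. If $z_i(t)=Z_i$ for all $i$ and $t$, then $\max_{i<j}T_{ij}=R_k^2$. We call this the *balanced scalar design*.

### 2.2. Assumptions

**Assumption 1.** We always assume (B1). Each theorem uses one of (B2) and (B3).

- **(B1)** The processes $z_i$ are independent, centered, Gaussian and jointly measurable, and $0<\sigma_i(t)<\infty$ for all $i,t$.
- **(B2)** The covariance functions of $z_1,\dots,z_k$ are positive multiples of one another.
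- **(B3)** There is a $\kappa\ge1$ with $\sigma_i(t)\le\kappa\,\sigma_j(t)$ for all $i,j,t$.

**Remark 1 (On the assumptions).** Condition (B2) allows any covariance function, any sample size ratios and group-specific scale factors. Condition (B3) does not restrict the correlation functions. It holds for some $\kappa$ whenever the variance functions are continuous and positive, as assumed in [8]. No smoothness or eigenvalue decay is required.

## 3. Proportional Covariance Functions

Let $f_k$ be the density of $R_k^2$, so that $f_2$ is the $\chi^2_1$ density. For $\alpha\in(0,1)$, put
$$b=\frac{f_2(q_{2,\alpha}^2)}{f_k(q_{k,\alpha}^2)},\qquad a=q_{k,\alpha}^2-b\,q_{2,\alpha}^2 .$$
These constants depend only on $k$ and $\alpha$.

**Theorem 1.** *Assume (B1) and (B2), and let $k\ge2$.*

*(i) For every $\alpha\in(0,1)$ and every real $x$,*
$$\mathrm P\Big(\max_{i<j}T_{ij}>a+bx\Big)\le \mathrm P(T_{12}>x).$$

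*(ii) For every $\alpha\in(0,0.215]$,*
$$\mathrm P\Big(\max_{i<j}T_{ij}>q_{k,\alpha}^2\Big)\le\alpha,$$
*with equality in the balanced scalar design.*

For example, with four groups at the 5% level, the threshold $q_{4,0.05}^2\approx6.60$ is valid under (B2), and no smaller constant is. Part (i) turns the critical value of a single comparison into a simultaneous one by a universal affine map.

**Remark 2 (Range of levels).** The bound $0.215$ is nearly optimal if all $k$ are to be covered. For $k=2$, $\alpha=0.22$ and two eigenvalues equal to $1/2$, the rejection probability is $\exp(-q_{2,0.22}^2)\approx0.222$.

## 4. General Covariance Functions

We now allow each group its own correlation function and its own variance profile.

**Theorem 2.** *There is an absolute constant $q_0$ with the following property. Assume (B1) and (B3). Let $k\ge2$, $\alpha\in(0,1/2]$ and $\delta\in(0,1]$ satisfy*
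$$q_{k,\alpha}\ge\max\{q_0,(\kappa/\delta)^3\}. \tag{1}$$
*Then*
$$\mathrm P\Big(T_{ij}>\{\lambda_{ij}+\delta(1-\lambda_{ij})\}\,q_{k,\alpha}^2\ \text{ for some } i<j\Big)\le\alpha,$$
*with equality in the balanced scalar design. In particular, for $\delta=1$,*
$$\mathrm P\Big(\max_{i<j}T_{ij}>q_{k,\alpha}^2\Big)\le\alpha .$$

The inequality has no error term, and $k$ enters (1) only through $q_{k,\alpha}$. We have $q_{k,\alpha}\ge q_{2,\alpha}$, and $q_{k,\alpha}\to\infty$ as $k\to\infty$. Hence, for given $\kappa$ and $\delta$, condition (1) holds

- for all $k$ simultaneously when $\alpha$ is small enough, and
- for all large $k$ at any fixed level $\alpha\le1/2$.

**Remark 3 (Sharpness of the eigenvalue factor).** The value $\delta=0$ is not admissible. For $k=2$ and $\lambda_{12}<1$, the variable $T_{12}$ is the sum of a $\lambda_{12}\chi_1^2$ variable and an independent positive one, so $\mathrm P(T_{12}>\lambda_{12}q_{2,\alpha}^2)>\alpha$.

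For the same reason, every valid threshold for the pair $(i,j)$ is at least $\lambda_{ij}q_{2,\alpha}^2$. Now fix $k$ and the covariance functions, let $\alpha\to0$, and take $\delta=\kappa q_{k,\alpha}^{-1/3}$. Since $q_{k,\alpha}/q_{2,\alpha}\to1$, the thresholds of Theorem 2 are then optimal up to a factor $1+o(1)$.

The proof is an induction on $k$. The logarithm of the coverage probability is a concave function of the thresholds, and we read its gradient as edge weights on the complete graph of groups. In a smallest counterexample, every cut of this graph must carry a large weight. This forces coverage to increase by a definite amount as the model departs from a scalar one. The increase exceeds the error made in approximating the curves by a scalar design, to which Hayter's theorem applies.

## 5. Multiple Tests without Resampling

Let $v_{im}$ be the $m$th centered curve of sample $i$. We use the conditions (A1)–(A6) of [8]:

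- the curves and the mean functions are square integrable;
- the variance functions are continuous and positive;
- $n_i/n\to\tau_i>0$ and $\mathrm E(\int v_{i1}^2)^2<\infty$;
- for $m=1,2$, the outer expectation of $\sup_{|s-t|<h}|v_{i1}(t)v_{im}(t)-v_{i1}(s)v_{im}(s)|$ tends to zero as $h\to0$.

Gaussianity of the data is not required. Let $\widehat\lambda_{ij}$ be the largest eigenvalue of the correlation kernel associated with $\widehat\gamma_i/n_i+\widehat\gamma_j/n_j$.

**Corollary 1.** *Under these conditions, with $k$ fixed, each of the following rules has limiting family-wise error rate at most $\alpha$ as $n\to\infty$, for every configuration of true and false hypotheses.*

*(i) If (B2) holds and $\alpha\le0.215$, reject $\mathcal H_{0,ij}$ when $T_{n,ij}>q_{k,\alpha}^2$.*

*(ii) If (B3) and (1) hold and $\alpha\le1/2$, reject $\mathcal H_{0,ij}$ when $T_{n,ij}>\{\widehat\lambda_{ij}+\delta(1-\widehat\lambda_{ij})\}q_{k,\alpha}^2$.*

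As in [8], the global hypothesis is rejected exactly when a local one is. Inverting the tests gives simultaneous confidence regions for the differences $\eta_i-\eta_j$.

## 6. Discussion and Outlook

Within the stated ranges, Tukey's table gives the exact worst case for all-pairs comparisons of curves. The tests of Corollary 1 can be conservative when the variance is spread over many principal components. A joint bootstrap will then usually be more powerful.

Theorem 2 falls short of a complete answer in two respects. First, $q_0$ is not computed, so the theorem does not settle the 5% level for a given small number of heteroscedastic groups. Second, it needs the bound (B3). We conjecture that Theorem 1(ii) holds under (B1) alone at the conventional levels.

Under (B1) alone, we can only offer a larger constant. Theorem S1 below, applied at each $t$, and Jensen's inequality give
$$\mathrm E\Big(\max_{i<j} T_{ij}-q_{k,\alpha}^2\Big)_+\le\mathrm E(R_k^2-q_{k,\alpha}^2)_+ .$$
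By Markov's inequality, the threshold $\mathrm E(R_k^2\mid R_k>q_{k,\alpha})$ is therefore valid for all $k$ and $\alpha$.

Finally, our inequalities concern the Gaussian limit. The finite-sample effect of estimating the variance functions is not studied here.

---

# Supplement

## S1. Auxiliary Theorems

**Theorem S1 (Hayter [5]).** *Let $Y_1,\dots,Y_k$ be independent with $Y_i\sim N(0,s_i^2)$ and $s_i>0$. For every $q>0$,*
$$\mathrm P\Big(|Y_i-Y_j|\le q\sqrt{s_i^2+s_j^2}\ \text{ for all } i<j\Big)\ge \mathrm P(R_k\le q).$$

**Theorem S2 (Székely and Bakirov [13]).** *Let $\nu_m\ge0$ with $\sum_m\nu_m=1$, and let $Z_m$ be independent standard normal variables. Then $\mathrm P(\sum_m\nu_mZ_m^2>q_{2,\alpha}^2)\le\alpha$ for $0<\alpha\le0.215$.*

**Theorem S3 (Prékopa [10], Borell [2]).** *Marginals of log-concave functions are log-concave. If $z$ is a Gaussian element of a separable Hilbert space and $Q_1,\dots,Q_N$ are continuous convex functions, then $x\mapsto\log \mathrm P(Q_e(z)\le x_e\text{ for all }e)$ is concave on $\mathbb R^N$.*

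The next lemma is a form of the discrete Cheeger inequality (cf. [1]).

**Lemma S1.** *Let $0\le m_{ij}=m_{ji}\le M$. Suppose that $\sum_{i\in S,\,j\notin S}m_{ij}\ge\varrho\,|S|(k-|S|)$ for all $S\subset\{1,\dots,k\}$. Then, for all $y\in\mathbb R^k$,*
$$\sum_{i<j}m_{ij}(y_i-y_j)^2\ge\frac{\varrho^2}{8M}\sum_{i<j}(y_i-y_j)^2 .$$

*Proof.* Shift $y$ so that $0$ is a median, and let $f$ be its positive or negative part. For $x>0$, the set $\{i:f_i^2>x\}$ has at most $k/2$ elements. Integrating the cut condition over $x$ and applying the Cauchy–Schwarz inequality gives
$$\frac{\varrho k}2\sum_i f_i^2\le\sum_{i<j}m_{ij}|f_i^2-f_j^2|\le\Big(\sum_{i<j}m_{ij}(f_i-f_j)^2\Big)^{1/2}\Big(2Mk\sum_if_i^2\Big)^{1/2}.$$
Thus $\sum_{i<j} m_{ij}(f_i-f_j)^2\ge\varrho^2k\sum_i f_i^2/(8M)$. Add the inequalities for the two parts and use $k\sum_iy_i^2\ge\sum_{i<j}(y_i-y_j)^2$. ∎

## S2. Proofs

### S2.1. Proof of Theorem 1

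Let $F_k$ be the distribution function of $R_k^2$. We first show that $R_k^2$ precedes $\chi_1^2$ in van Zwet's convex transform order [15].

**Lemma S2.** *The function $H=F_2^{-1}\circ F_k$ is convex on $(0,\infty)$.*

*Proof.* The range of $k$ standard normal variables has a density proportional to $e^{-r^2/4}I(r)$, where
$$I(r)=\int e^{-y^2}\{\Phi(y+r/2)-\Phi(y-r/2)\}^{k-2}\,dy .$$
The function $I$ is nondecreasing, and it is log-concave by Theorem S3. Hence $I(\sqrt{2x})$ is log-concave in $x$. It follows that $f_k(x)=x^{-1/2}J(x)$ for a positive log-concave function $J$.

Let $L(x)=(x-a')/b'$ with $a'\ge0$ and $b'>0$, and put $K=F_k-F_2\circ L$ on $[a',\infty)$. Then $K$ has the sign of $H-L$. Its derivative has the sign of
$$\log J(x)+\tfrac12\log(1-a'/x)+x/(2b')+\text{const}.$$
This function is concave on $(a',\infty)$, so $K'$ cannot take the signs $+,-,+$ in this order. Since $K(\infty)=0$, there are no points $a'\le x_1<x_2<x_3$ with
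$$K(x_1)\le0,\qquad K(x_2)>0,\qquad K(x_3)<0. \tag{S1}$$
Taking $a'=x_1=0$ and varying $b'$ shows that $H(x)/x$ is nondecreasing.

Suppose that $H$ is not convex. Then there are an affine function $L$ and points $0<x_1<x_2<x_3$ with $H<L$ at $x_1$ and $x_3$, and $H>L$ at $x_2$. Since $H$ is increasing, so is $L$.

If $L(0)>0$, then $L(x)/x$ is decreasing, which gives $H(x_3)/x_3<H(x_2)/x_2$. This is impossible. Otherwise $L(x)=(x-a')/b'$ with $a'\ge0$, and $x_1>a'$ because $L(x_1)>0$. Then (S1) holds, which is also impossible. ∎

*Proof of Theorem 1.* We have $H(q_{k,\alpha}^2)=q_{2,\alpha}^2$ and $H'(q_{k,\alpha}^2)=1/b$. By Lemma S2, $H(x)\ge(x-a)/b$ for all $x>0$. As $H(R_k^2)\sim\chi^2_1$, the variable $R_k^2$ is stochastically smaller than $a+b\chi_1^2$.

Under (B2), all groups have the same correlation operator, and $\sigma_i(t)=s_i\sigma(t)$ for some constants $s_i>0$. Let $\nu_m$ be the eigenvalues of this operator. They sum to one. The Karhunen–Loève expansion gives independent standard normal variables $Z_{im}$ with
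$$T_{ij}=\sum_m\nu_m\frac{(s_iZ_{im}-s_jZ_{jm})^2}{s_i^2+s_j^2}\le\sum_m\nu_mM_m,\qquad M_m=\max_{i<j}\frac{(s_iZ_{im}-s_jZ_{jm})^2}{s_i^2+s_j^2}.$$
The $M_m$ are independent. By Theorem S1, each is stochastically smaller than $R_k^2$, and hence than $a+b\chi_1^2$. Therefore $\max_{i<j}T_{ij}$ is stochastically smaller than $a+b\sum_m\nu_mZ_m^2$, which has the distribution of $a+bT_{12}$. This proves (i). For (ii), take $x=q_{2,\alpha}^2$ and apply Theorem S2. ∎

### S2.2. Approximation of each pair by a scalar contrast

From now on, assume (B1) and (B3). The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $|Y|_2=(\mathrm EY^2)^{1/2}$. Unmarked integrals are over $t\in[0,1]$, and $\operatorname{sgn}0=1$. A *unit variable* is a standard normal element of the closed linear span of the variables $z_i(t)$.

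Let $u$ be one of our Gaussian processes with unit point-wise variance, and let $\lambda$ be its leading eigenvalue. By the Karhunen–Loève expansion, $\lambda$ is the maximum of $\int\{\mathrm E\,u(t)V\}^2$ over all unit variables $V$. Hence, for every unit variable $V$ and every measurable sign function $r$,
$$1-\lambda\le\int\big(1-\{\mathrm E\,u(t)V\}^2\big)\le\int|u(t)-r(t)V|_2^2 . \tag{S2}$$
If $V$ is the standardized first principal component, $\phi(t)=\mathrm E\,u(t)V$ and $r=\operatorname{sgn}\phi$, then
$$\int\phi u=\lambda V,\qquad \int|u-rV|_2^2=2\int(1-|\phi|)\le2(1-\lambda). \tag{S3}$$

Apply this to $w_i=z_i/\sigma_i$. Denote the resulting $V$, $\phi$, $r$ and $1-\lambda$ by $g_i$, $\phi_i$, $r_i$ and $\varepsilon_i$. The $g_i$ are independent. Since $\int r_iw_i-g_i=\int(r_i-\phi_i)w_i-\varepsilon_ig_i$, we get
$$\int|r_iw_i-g_i|_2^2\le2\varepsilon_i,\qquad\Big|\int(r_iw_i-g_i)\Big|_2\le2\varepsilon_i . \tag{S4}$$

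Next, let $\ell_i=\log(\sigma_i/\sigma_1)$, $\bar\ell_i=\int\ell_i$ and $y_i=\ell_i-\bar\ell_i$. With $\Theta(y)=\arctan e^y$, put
$$\theta_{ij}(t)=\Theta(\ell_j(t)-\ell_i(t)),\qquad\bar\theta_{ij}=\Theta(\bar\ell_j-\bar\ell_i).$$
Then $u_{ij}=\cos\theta_{ij}\,w_i-\sin\theta_{ij}\,w_j$.

Let $\omega_{ij}\in\{-1,1\}$ be a value that $r_ir_j$ takes on a set of measure at least $1/2$. Let $h_{ij}\le1/2$ be the measure of $\{r_ir_j\ne\omega_{ij}\}$. Finally, define
$$\varepsilon_{ij}=1-\lambda_{ij},\qquad D_{ij}=\varepsilon_i+\varepsilon_j+h_{ij}+\|y_i-y_j\|^2,\qquad V_{ij}=\cos\bar\theta_{ij}\,g_i-\omega_{ij}\sin\bar\theta_{ij}\,g_j .$$

**Lemma S3.** *For each pair $i<j$,*
$$c\,\varepsilon_{ij}\le D_{ij}\le C\kappa^2\varepsilon_{ij}. \tag{S5}$$
*Moreover, $u_{ij}=\psi V_{ij}+\xi$, where $\psi$ is a deterministic function, $\xi$ is a centered Gaussian process independent of $V_{ij}$, and*
$$\|\psi\|^2\le\lambda_{ij},\qquad \mathrm E\|\xi\|^2\le CD_{ij},\qquad|\langle\psi,\xi\rangle|_2\le CD_{ij}. \tag{S6}$$

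The essential point is that the last bound is of order $D_{ij}$ and not $D_{ij}^{1/2}$.

*Proof.* We drop the index $ij$.

*Upper bound for $D$.* Apply (S3) to $u$. Write its first principal component as $\cos\vartheta\,W_i-\sin\vartheta\,W_j$, where $\vartheta\in[0,\pi/2]$ and $W_i,W_j$ are unit variables from groups $i$ and $j$. By independence, there is a sign function $r$ with
$$\int|\cos\theta\,w_i-r\cos\vartheta\,W_i|_2^2+\int|\sin\theta\,w_j-r\sin\vartheta\,W_j|_2^2\le2\varepsilon . \tag{S7}$$
The integrands are at least $(\cos\theta-\cos\vartheta)^2$ and $(\sin\theta-\sin\vartheta)^2$, so $\int(\theta-\vartheta)^2\le C\varepsilon$. We have $\Theta'\ge1/(2\kappa)$ on $[-\log\kappa,\log\kappa]$. Therefore
$$\|y_i-y_j\|^2\le2\kappa^2\iint\{\theta(s)-\theta(t)\}^2\,ds\,dt\le C\kappa^2\varepsilon .$$

Both $\cos\theta$ and $\sin\theta$ are at least $1/(\sqrt2\kappa)$. Thus (S7) and the triangle inequality give $\int|w_i-rW_i|_2^2\le C\kappa^2\varepsilon$. By (S2), $\varepsilon_i\le C\kappa^2\varepsilon$. Then (S4) gives $\int|r_ig_i-rW_i|_2^2\le C\kappa^2\varepsilon$.

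The last integrand is at least $2$ wherever $rr_i\neq\operatorname{sgn}\mathrm E(g_iW_i)$. Hence $rr_i$ is constant outside a set of measure at most $C\kappa^2\varepsilon$. The same arguments apply to group $j$, and so $h\le C\kappa^2\varepsilon$.

*Approximation by $V$.* Put $\Delta(t)=r_i(t)u(t)-V$. We claim that
$$\int|\Delta|_2^2\le CD,\qquad\Big|\int\Delta\Big|_2\le CD. \tag{S8}$$
With $A(t)=\cos\theta(t)-\cos\bar\theta$, the contribution of group $i$ to $\Delta$ is
$$\cos\bar\theta\,(r_iw_i-g_i)+A\,g_i+A\,(r_iw_i-g_i).$$
The function $\cos\circ\,\Theta$ has bounded first and second derivatives, and $\int(y_j-y_i)=0$. Hence $\int A^2\le CD$ and $|\int A|\le CD$. Together with (S4), $|A|\le1$ and the Cauchy–Schwarz inequality, this proves both bounds for the contribution of group $i$.

For group $j$, first replace $r_i$ by $\omega r_j$. This changes the integrand on a set of measure $h$, by a variable of $L^2$-norm at most $2$. Then argue in the same way with $\sin$ in place of $\cos$. This proves (S8). By (S2), it also gives $\varepsilon\le CD$.

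Now let $\psi(t)=\mathrm E\,u(t)V$ and $\xi=u-\psi V$. Then $\xi$ is independent of $V$. By (S2), $\|\psi\|^2\le\lambda$ and $\mathrm E\|\xi\|^2=1-\|\psi\|^2\le CD$. Since $r_i\psi=1-|\Delta|_2^2/2$,
$$\langle\psi,u\rangle-V=\int\Delta-\frac12\int|\Delta|_2^2\,r_iu .$$
By (S8), the right side has $L^2$-norm at most $CD$. The variable $\langle\psi,\xi\rangle$ is the component of the left side orthogonal to $V$, which proves (S6). ∎

### S2.3. Probability estimates

Write $q=q_{k,\alpha}$. The constant $q_0$ is chosen so large that every inequality below that is stated for large $q$ holds. By (1), $\kappa/\delta\le q^{1/3}$. Put
$$\beta=\mathrm P(|Z_1|>q),\qquad\pi_m=\mathrm P(R_m\le q),\qquad\pi_1=1 .$$
Mills' inequality gives $\beta\asymp e^{-q^2/2}/q$. For a pair $e=(i,j)$, define two thresholds,
$$\zeta_e=(\lambda_e+\delta\varepsilon_e)q^2,\qquad\zeta_e'=(\lambda_e+\delta\varepsilon_e/2)q^2 .$$

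**Lemma S4.** *For large $q$ and every pair $e$,*
$$\mathrm P(T_e>\zeta_e'+x)\le Cq^2\beta\,\exp(-x/4-\delta\varepsilon_eq^2/10)\qquad(x\ge-1), \tag{S9}$$
$$\mathrm P(|V_e|\le q,\ T_e>\zeta_e')\le q^{-10}\varepsilon_e\beta . \tag{S10}$$
*In particular, $\mathrm P(T_e>\zeta_e')\le2\beta$.*

*Proof.* We drop the index $e$. The variable $T$ has the form $\sum_m\nu_mZ_m^2$ with $\nu_m\le\lambda$ and $\sum_m\nu_m=1$. Let $s=(1-q^{-2})/(2\lambda)$. Convexity of $\nu\mapsto-\log(1-2s\nu)$ gives $\log\mathrm Ee^{sT}\le(\log q)/\lambda$. Using $1/\lambda=1+\varepsilon/\lambda$, Markov's inequality yields, for $x\ge-1$,
$$\log \mathrm P(T>\zeta'+x)\le\log q+1-\frac{q^2}2-\frac x4+\frac\varepsilon\lambda\Big(\log q+\frac12-\frac{\delta q^2}8\Big).$$
As $\delta q^2\ge q^{5/3}$, the last bracket is at most $-\delta q^2/10$ for large $q$. This proves (S9).

If $\varepsilon=0$, then $T=V^2$ by Lemma S3, and (S10) is trivial. Let $\varepsilon>0$ and put
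$$Y=\frac{4\langle\psi,\xi\rangle^2}{\delta\varepsilon^2}+\frac{\|\xi\|^2}{\varepsilon}.$$
This is a nonnegative Gaussian quadratic form, independent of $V$. By Lemma S3, its mean is at most $\mu=C_1\kappa^4/\delta$, for an absolute constant $C_1\ge1$. Hence $\mathrm Ee^{Y/(4\mu)}\le\sqrt2$. Note that
$$\mu\le C_1q^{4/3},\qquad\delta q^2/\mu\ge q^{2/3}/C_1 . \tag{S11}$$
If $\varepsilon>1/(16\mu)$, then (S9) bounds the left side of (S10) by $Cq^2\mu\,\varepsilon\beta\exp\{-\delta q^2/(160\mu)\}$. By (S11), this is enough for large $q$.

Let $\varepsilon\le1/(16\mu)$. On the event $\{|V|\le q\}$,
$$T\le\lambda V^2+2q|\langle\psi,\xi\rangle|+\|\xi\|^2\le\lambda V^2+\varepsilon(\delta q^2/4+Y).$$
If also $T>\zeta'$, then $0\le\lambda(q^2-V^2)<\varepsilon(Y-\delta q^2/4)$. Since $\lambda\ge1/2$, this implies
$$Y>\delta q^2/4\quad\text{and}\quad q^2-2\varepsilon Y<V^2\le q^2 .$$

For $v\ge0$, the set $\{x\ge0:q^2-v<x^2\le q^2\}$ has length at most $v/q$. On this set, the density of $|V|$ is at most $Cq\beta e^{v/2}$. Conditioning on $Y$, we see that the probability in (S10) is at most
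$$C\varepsilon\beta\,\mathrm E\big[Ye^{\varepsilon Y};\,Y>\delta q^2/4\big]\le C\mu\,\varepsilon\beta\,\mathrm E\big[e^{Y/(8\mu)};\,Y>\delta q^2/4\big]\le C\mu\,\varepsilon\beta\,e^{-\delta q^2/(32\mu)}.$$
By (S11), this proves (S10). The last assertion follows because $\mathrm P(|V|>q)=\beta$. ∎

**Lemma S5.** *Let $q$ be large, and let $N\ge2$ satisfy $\pi_N\ge1/2$. Then $N^2\beta\le Cq$, and*
$$\pi_m\pi_{N-m}-\pi_N\ge c\,m(N-m)\beta/q\qquad(1\le m<N). \tag{S12}$$

*Proof.* Let $s=q/\sqrt2$ and $p=\mathrm P(Z_1>s)$, so that $p^2\asymp\beta/q$. If some $Z_i>s$ and some $Z_j<-s$, then $R_N>q$. Thus $1/2\ge1-2(1-p)^N$, which gives $Np\le\log4$. This proves the first claim.

The left side of (S12) is the probability that the first $m$ variables have range at most $2s$, the other $N-m$ variables have range at most $2s$, and all $N$ together do not. For $i\le m<j$, this event contains
$$\{s<Z_i\le s+1/s,\quad s<-Z_j\le s+1/s,\quad|Z_l|\le s-1/s\ \text{ for } l\ne i,j\}.$$
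These $m(N-m)$ events are disjoint. Each has probability at least $cp^2(1-Cp)^{N-2}$, which is at least $cp^2$ because $p$ is small and $Np\le\log4$. ∎

### S2.4. Proof of Theorem 2

Keep $q$, $\kappa$ and $\delta$ fixed. For a nonempty set $S$ of groups, let
$$p(S)=\mathrm P(T_e\le\zeta_e\text{ for all pairs }e\text{ within }S).$$
We must show that $p(\{1,\dots,k\})\ge\pi_k$. Suppose not, and choose a smallest set $S$ with $p(S)<\pi_{|S|}$. Relabel it as $\{1,\dots,N\}$ and write $p$ for its probability. Then $N\ge2$ and $\pi_N\ge\pi_k\ge1/2$. All pairs below lie in $\{1,\dots,N\}$.

By minimality, (S9) and Lemma S5,
$$p\ge\pi_{N-1}-CNq^2\beta\ge\tfrac12-Cq^{5/2}\beta^{1/2}\ge\tfrac14$$
for large $q$.

**Step 1: edge weights.** Define
$$\Psi(x)=\log \mathrm P(T_e\le\zeta_e+x_e\text{ for all }e).$$
This function is nondecreasing and finite near $0$, and it is concave by Theorem S3. It therefore has a supergradient $(m_e)$ at $0$, with $m_e\ge0$ and
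$$\Psi(x)\le\Psi(0)+\sum_em_ex_e\qquad\text{for all }x. \tag{S13}$$
Take $x_e=-1$ for one pair and $0$ for all others. With (S9) and $p\ge1/4$, we get
$$m_e\le-\log\{1-4\mathrm P(T_e>\zeta_e-1)\}\le M:=Cq^2\beta .$$

**Step 2: every cut has large weight.** Let $S\subset\{1,\dots,N\}$ have $m$ elements, where $1\le m<N$. Set $x_e=16\log q$ for the pairs that join $S$ to its complement, and $x_e=0$ otherwise. Independence of the groups, minimality, (S9) and (S12) give, for large $q$,
$$e^{\Psi(x)}\ge\pi_m\pi_{N-m}-Cm(N-m)q^{-2}\beta\ge\pi_N+c\,m(N-m)\beta/q .$$
Recall that $e^{\Psi(0)}=p<\pi_N$. Since $\Psi(0)\le\Psi(x)\le0$, we have $\Psi(x)-\Psi(0)\ge e^{\Psi(x)}-e^{\Psi(0)}$. Now (S13) yields
$$\sum_{i\in S,\,j\notin S}m_{ij}\ge\varrho\,|S|(N-|S|),\qquad\varrho:=\frac{c\beta}{q\log q}. \tag{S14}$$

**Step 3: the effect of lowering the thresholds.** We apply (S14) to each component of $D_{ij}$.

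Singletons give
$$\sum_{i<j}m_{ij}(\varepsilon_i+\varepsilon_j)\ge\varrho\sum_{i<j}(\varepsilon_i+\varepsilon_j).$$

For $s,t\in[0,1]$, consider the set $\{i:r_i(s)=r_i(t)\}$. The points $(s,t)$ for which it separates $i$ from $j$ have measure $2h_{ij}(1-h_{ij})$, which lies in $[h_{ij},2h_{ij}]$. Integrating (S14) over $(s,t)$ gives
$$\sum_em_eh_e\ge\frac\varrho2\sum_eh_e . \tag{S15}$$

Lemma S1, applied at each $t$, gives
$$\sum_{i<j}m_{ij}\|y_i-y_j\|^2\ge\frac{\varrho^2}{8M}\sum_{i<j}\|y_i-y_j\|^2 .$$

Together, these three bounds imply
$$\sum_em_eD_e\ge cq^{-5}\beta\sum_eD_e . \tag{S16}$$

Let $\Gamma=\sum_em_e(\zeta_e-\zeta_e')=\tfrac12\delta q^2\sum_em_e\varepsilon_e$. By (S5) and $\kappa^2/\delta\le q^{2/3}$, we have $\Gamma\ge cq^{4/3}\sum_em_eD_e$. Hence (S15), (S16) and (S5) give
$$\Gamma\ge\frac{cq^{1/3}}{\log q}\,\beta\sum_eh_e,\qquad\Gamma\ge cq^{-4}\beta\sum_e\varepsilon_e . \tag{S17}$$

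Put $p'=\mathrm P(T_e\le\zeta_e'\text{ for all }e)$. By (S13), $p'\le pe^{-\Gamma}$. Since $p\ge1/4$,
$$p-p'\ge\tfrac18\min(\Gamma,1). \tag{S18}$$

**Step 4: comparison with a scalar design.** The signs $\omega_{ij}$ need not be consistent around cycles, so Theorem S1 does not apply directly to the $V_{ij}$. We choose consistent signs at a random time, in the spirit of randomized rounding [4]. For $t\in[0,1]$, let
$$V_{ij}^t=\cos\bar\theta_{ij}\,r_i(t)g_i-\sin\bar\theta_{ij}\,r_j(t)g_j .$$
These are the standardized pairwise differences of the independent normal variables $e^{\bar\ell_i}r_i(t)g_i$. By Theorem S1, the probability that $|V_e^t|\le q$ for all $e$ is at least $\pi_N$. Consequently,
$$p'\ge\pi_N-\sum_e\mathrm P(|V_e^t|\le q,\ T_e>\zeta_e').$$

We have $|V_e^t|=|V_e|$ except for $t$ in a set of measure $h_e$. Integrating over $t$ and using (S10), we obtain
$$p'\ge\pi_N-\Lambda,\qquad\Lambda:=q^{-10}\beta\sum_e\varepsilon_e+\sum_eh_e\,\mathrm P(T_e>\zeta_e'). \tag{S19}$$
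Since $\mathrm P(T_e>\zeta_e')\le2\beta$, the bounds (S17) show that $\Lambda\le\Gamma/8$ for large $q$.

It remains to show that $\Lambda\le1/8$. There are two cases for each pair.

- If $\varepsilon_e\le40\log q/(\delta q^2)$, then $h_e\le Cq^{-4/3}\log q$ by (S5).
- Otherwise, $\mathrm P(T_e>\zeta_e')\le Cq^{-2}\beta$ by (S9).

In both cases, $h_e\mathrm P(T_e>\zeta_e')\le C\beta q^{-4/3}\log q$. As $N^2\beta\le Cq$, it follows that $\Lambda\le Cq^{-1/3}\log q\le1/8$ for large $q$.

Combining (S18) and (S19) now gives
$$p\ge p'+\tfrac18\min(\Gamma,1)\ge p'+\Lambda\ge\pi_N .$$
This contradicts $p<\pi_N$. Every lower bound imposed on $q$ was absolute, so $q_0$ does not depend on $k$, $\kappa$ or $\delta$. In the balanced scalar design, $\lambda_{ij}=1$ and $\max_{i<j}T_{ij}=R_k^2$, so equality holds. ∎

### S2.5. Proof of Corollary 1

We use two results of [8], both valid under the conditions of Section 5. By their Theorem 3, the statistics computed from the centered curves converge jointly in distribution to $(T_{ij})_{i<j}$. By Lemma S2 of their supplement, $\sup_t|\widehat\gamma_i(t,t)-\gamma_i(t,t)|\to0$ in probability.

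The law of large numbers in $L^2([0,1]^2)$ gives $\widehat\gamma_i\to\gamma_i$ in that space, in probability. The variance functions are bounded away from zero, so the estimated correlation kernels converge in Hilbert–Schmidt norm. Hence $\widehat\lambda_{ij}\to\lambda_{ij}$ in probability.

If $\mathcal H_{0,ij}$ is true, then $T_{n,ij}$ equals its centered version. Each $T_{ij}$ has a continuous distribution. By Slutsky's lemma, the probability of a false rejection therefore converges to the probability that $T_{ij}$ exceeds its limiting threshold for some true hypothesis. Theorems 1 and 2 bound this probability by $\alpha$. ∎
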